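# Model Hierarchies and the Threshold for Correct Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategic players learn an unknown state from public signals, without observing each other's actions. Each player has a model of the world, a view about the others' models, and so on. We determine when correct learning survives every small error in this infinite hierarchy. Apart from knife-edge cases, the answer is given by one number $\rho$, computed from derivatives of the true model. If $\rho<1$, learning is robust, uniformly over all hierarchies. If $\rho>1$, a vanishingly small error destroys correct learning. When $1<\rho<\infty$, this happens even if the true model is mutual knowledge up to any prescribed order. The results allow any number of players, multidimensional states, and non-Gaussian signals. The threshold cannot be found by steady-state analysis: we give a game in which the players are exactly right in every steady state, yet almost surely fail to learn.

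**JEL Codes:** C73, D83, D90

**Keywords:** model misspecification, learning, higher-order beliefs, robustness, stability

## 1 Introduction

A firm that infers demand from prices must subtract the effect of its rivals' output. If it cannot see that output, it must work out what the rivals have learned, and this depends on what the rivals think the firm has learned. Inference thus rests on an infinite hierarchy of models. The usual assumption is that the true model is common knowledge. Since this is at best an approximation, one wants to know when the prediction of correct learning depends on its being exact.

Murooka and Yamamoto (2023, henceforth MY) discovered that it can. They study two players, each of whom wrongly thinks that her own model is common knowledge, and call this *double misspecification*. With Gaussian signals, they give conditions under which an arbitrarily small bias prevents convergence to the nearly correct steady state. They close by asking which other forms of misspecification have this effect. Their convergence results do not answer the question, because stability against one hierarchy need not imply stability against the others.

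This paper answers it for all hierarchies at once. Section 2 sets up a smooth, dominance-solvable game with any number of players. Section 3 defines an index $\rho$, which measures how strongly an error is amplified as it moves down one level of the hierarchy.

- If $\rho<1$, errors of size $\varepsilon$ at all orders cause, with high probability, a long-run error of order $\varepsilon$. The bounds do not depend on the hierarchy (Proposition 1).
- If $\rho>1$, there is a finite set of types, only one of which is misspecified, such that the probability of staying near the truth tends to zero as the misspecification vanishes. If $\rho$ is finite, this type can be placed at an arbitrarily high order (Proposition 2).

Under a global identification condition, actual players almost surely return to wrong beliefs infinitely often (Proposition 3). Under a nondegeneracy condition, the size of the breakdown does not shrink with the order of the error (Proposition 4).

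For symmetric two-player games, the threshold coincides with MY's, so their hierarchy turns out to be a worst case. Elsewhere two new sources of fragility appear. First, MY trace fragility to the state and the belief about it having opposite effects on the signal. With three or more players, effects in the same direction can also destroy learning. Second, a hierarchy may damp every constant error and yet amplify errors that oscillate in logarithmic time. Neither steady-state analysis nor double misspecification need detect this.

Two difficulties arise in the proofs. The positive result must control infinitely many hypothetical learners simultaneously. In the negative result, posteriors need not have a finite-dimensional statistic, and all types receive the same shock. We handle the latter by coupling two copies of the learning process, instead of using the theorem of Pemantle (1990) as MY do.

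## 2 Model Hierarchies

### 2.1 Setup

There are players $i=1,\dots,N$, where $N\ge2$, and periods $t=1,2,\dots$. The true state $\theta^*$ lies in the interior of a compact convex set $\Theta\subset\mathbb R^d$. All probabilities are conditional on $\theta^*$. The prior has a density $\mu$ with $\log\mu\in C^3$.

Each period, player $i$ privately chooses $x_i$ from a compact interval $X_i$. Let $X=\prod_iX_i$. A public signal $y$ is then drawn from a positive density $q(y|x,\theta^*)$ with respect to an atomless $\sigma$-finite measure $\nu$ on a Euclidean space. Let $\ell(y,x,\theta)=\log q(y|x,\theta)$, and let $U_i(x,\theta)$ be player $i$'s expected stage payoff. We write $\nabla$ for derivatives in $\theta$ and $\partial_i$ for derivatives in $x_i$.

**Assumption 1.** There is $g\ge1$ with $\|\ell(y,\cdot)\|_{C^3(X\times\Theta)}\le g(y)$ and $\int g^3\sup_{x,\theta}q\,d\nu<\infty$. Also, $\nabla^2\ell\le-2\kappa I$ for some $\kappa>0$.

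This covers $y=Q_1(x)\theta+Q_0(x)+\zeta$ with standard normal $\zeta$, smooth coefficients, and $Q_1$ of full column rank. MY's instability results concern the scalar case of this specification. Logit and Poisson signals are covered once a public randomization device is appended to $y$.

**Assumption 2.** Each $U_i$ is $C^3$, and in suitable units for the actions, $-\partial_{ii}U_i>\sum_{j\ne i}|\partial_{ij}U_i|$ everywhere. The Nash equilibrium $x^*$ at $\theta^*$ is interior.

Best responses are then a contraction. So the stage game is insensitive to high-order beliefs, and any fragility comes from learning.

### 2.2 Types and Play

A *type graph* is a countable set $A$ of types. Each type $a$ has a role $i(a)$ and is certain that player $j$ has type $a[j]$, whose role is $j$. We set $a[i(a)]=a$. The actual players have types $a_1,\dots,a_N$. These have *order* one, any further types they point to have order two, and so on.

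A *structure* is a type graph together with a model $(q_a,U_a,\mu_a)$ for each type. Taking $A$ to be a tree gives an arbitrary infinite model hierarchy in the sense of MY's Appendix A, with parameter space $\Theta$. The *true model* for role $i$ is $(q,U_i,\mu)$. Write $\ell_a=\log q_a$. A structure is *$\varepsilon$-correct* if for all $a$ and $y$ we have $\nabla^2\ell_a\le-\kappa I$ and

$$\|\ell_a(y,\cdot)-\ell(y,\cdot)\|_{C^3}\le\varepsilon g(y),\qquad \|U_a-U_{i(a)}\|_{C^3}\le\varepsilon,\qquad\|\log\mu_a-\log\mu\|_{C^3}\le\varepsilon .$$

As in MY, types are myopic Bayesians. Let $x_a^t$ be type $a$'s action, and let $\hat x_a^t=(x^t_{a[j]})_j$ be the profile she thinks is played. Her posterior $\mu_a^t$ has density proportional to $\exp\Lambda_a^t$, where

$$\Lambda_a^t(\theta)=\log\mu_a(\theta)+\sum_{\tau<t}\ell_a(y^\tau,\hat x_a^\tau,\theta).$$

Her action is the best response to $\hat x^t_{a,-i(a)}$ under $U_a$ and $\mu_a^t$. For small $\varepsilon$, these conditions determine play uniquely (Lemma 1). Signals are generated by the actual profile $x^t=(x^t_{a_i})_i$.

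Let $m_a^t$ be the posterior mode. The posterior concentrates around it at rate $t^{-1/2}$ (Lemma 2), so a type with a wrong mode is confidently wrong. We measure the actual players' error by

$$\mathrm{err}^t=\max_i\left\{|m^t_{a_i}-\theta^*|+|x^t_{a_i}-x_i^*|\right\}.$$

When all types have the true model, $\mathrm{err}^t\to0$ almost surely, by Lemma 2(iv).

## 3 Robustness and Fragility

### 3.1 The Amplification Index

The expected score of a type who conjectures $x'$ when $x$ is played is

$$h(x,x',\theta)=\int\nabla\ell(y,x',\theta)\,q(y|x,\theta^*)\,\nu(dy).$$

Note that $h(x,x,\theta^*)=0$. Evaluating all derivatives at $x=x'=x^*$ and $\theta=\theta^*$, define

$$H=-\nabla h,\quad L_j=H^{-1}\frac{\partial h}{\partial x_j},\quad b_{ij}=-\frac{\partial_{ij}U_i}{\partial_{ii}U_i}\ \ (j\neq i),\quad c_i=-\frac{\nabla\partial_iU_i}{\partial_{ii}U_i},\quad r_{ij}=c_i\cdot L_j .$$

Here $H$ is the Fisher information, and $L_j$ is the change in the state that mimics a unit increase in $x_j$. For a scalar state and signal $y=Q(x,\theta)+\zeta$, we have $L_j=Q_{x_j}/Q_\theta$. The coefficients $b_{ij}$ and $c_i$ are the slopes of $i$'s best response. So $r_{ij}$ is $i$'s reaction when she mistakes a unit of $x_j$ for a change in the state. We exclude the knife-edge case $r_{ii}=-1$.

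For complex $s$, define a matrix $F(s)$ by $F_{ii}=0$ and

$$F_{ij}(s)=\frac{(1+s)b_{ij}-r_{ij}}{1+s+r_{ii}}\qquad(j\ne i).\tag{1}$$

To interpret it, hold the signals fixed and raise $i$'s conjecture about $j$'s action by $t^s$. The average past conjecture rises by about $t^s/(1+s)$. If $i$'s own action rises by $ft^s$, her estimate of the state falls by $(L_j+L_if)t^s/(1+s)$. Hence $f=b_{ij}-(r_{ij}+r_{ii}f)/(1+s)$, which gives $f=F_{ij}(s)$. The case $s=0$ is a constant error, and $s=\mathrm i\omega$ is an error that oscillates like $\cos(\omega\log t)$.

**Definition 1.** Let $|F|$ be the matrix of moduli, and let $\operatorname{spr}$ denote the spectral radius. The *amplification index* is

$$\rho=\sup_{\omega\in\mathbb R}\operatorname{spr}|F(\mathrm i\omega)|$$

if $r_{ii}>-1$ for all $i$. If $r_{ii}<-1$ for some $i$, then $\rho=\infty$.

### 3.2 Main Results

**Proposition 1.** *Suppose that $\rho<1$. There is $C$ with the following property. For each $\delta>0$ there are $T$ and $\bar\varepsilon>0$ such that in every $\varepsilon$-correct structure with $\varepsilon\le\bar\varepsilon$,*

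$$\Pr\left(\mathrm{err}^t\le\delta\text{ for all }t\ge T,\ \text{ and }\ \limsup_t\mathrm{err}^t\le C\varepsilon\right)\ge1-\delta .$$

**Proposition 2.** *Suppose that $\rho>1$. Pick any $n$ if $\rho<\infty$, and let $n=0$ if $\rho=\infty$. There are a finite type graph, a type $a^\circ$ of order greater than $n$, and $\delta>0$ with the following property. For each small $\varepsilon>0$ there is an $\varepsilon$-correct structure on this graph, in which every type but $a^\circ$ has the true model, such that:*

*(i) For every $T$, $\Pr(\mathrm{err}^t\le\delta\text{ for all }t\ge T)\to0$ as $\varepsilon\to0$.*

*(ii) For each such $\varepsilon$, almost surely $\limsup_t\max_a|m_a^t-\theta^*|>\delta$.*

*In these structures, all actual players but one believe that the true model is common knowledge.*

Taking the infimum over $\varepsilon$-correct structures, the two propositions give

$$\lim_{\delta\to0}\ \lim_{T\to\infty}\ \lim_{\varepsilon\to0}\ \inf\ \Pr(\mathrm{err}^t\le\delta\text{ for all }t\ge T)=\begin{cases}1&\text{if }\rho<1,\\0&\text{if }\rho>1.\end{cases}\tag{2}$$

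**Remark 1.** MY's appendix considers hierarchies in which models are believed to be common knowledge from some order on. Equation (2) holds for this class too. In fact, it holds when the infimum is restricted to structures in which all types above some finite order have the true model. See Appendix C.5.

Part (i) of Proposition 2 says that actual players make large errors arbitrarily late. Part (ii) says that errors recur forever, but possibly only for hypothetical types. A global condition gives both conclusions together. Let $BR_i(\theta)$ be the best response to $x^*_{-i}$ at state $\theta$.

**Assumption 3.** $d=1$, and for each $i$:

(a) $h((x_i,x^*_{-i}),x^*,\theta^*)\ne0$ for all $x_i\ne x_i^*$.

(b) If $\rho<\infty$, then $f_i(\theta)=h(x^*,(BR_i(\theta),x^*_{-i}),\theta)$ has the sign of $\theta^*-\theta$.

Part (a) says that an unnoticed unilateral deviation biases inference. Part (b) says that a type with correct conjectures about the others has no spurious steady state. Since $f_i'(\theta^*)=-H(1+r_{ii})$, it is a global version of $r_{ii}>-1$.

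**Proposition 3.** *Suppose that $\rho>1$ and Assumption 3 holds. Then $\delta$ in Proposition 2 can be chosen so that, for each small $\varepsilon>0$, almost surely $\limsup_t|m^t_{a_i}-\theta^*|>\delta$ for each of the $N-1$ actual players who believe that the true model is common knowledge.*

So far $\delta$ may depend on $n$. To remove this dependence we need one definition. A *walk* of length $l$ is a sequence of roles $w=(i_0,\dots,i_l)$ with consecutive entries distinct. Let $F_w=F_{i_0i_1}\cdots F_{i_{l-1}i_l}$. A set $S$ of walks from $j$ to $j$ with a common positive length is *amplifying* if $c_j\ne0$ and

$$\Phi(s)=\sum_{w\in S}F_w(s)$$

has modulus above one at some $s$ with $\operatorname{Re}s>0$. Such sets exist whenever $1<\rho<\infty$ (Appendix C.2).

**Proposition 4.** *Suppose that $1<\rho<\infty$ and that some amplifying set has $\Phi(\mathrm i\omega)\ne1$ for all real $\omega$. Then part (i) of Proposition 2 holds, for suitable graphs, with $\delta$ independent of $n$.*

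With two players, the extra condition holds unless $F_{12}F_{21}$ equals exactly one somewhere on the imaginary axis.

### 3.3 Proof Sketch

**Step 1: Linearization.** Near the truth, the time averages of all types' actions follow a linear system in $\log t$. The signal affects all types of a given role alike. Differences between types are therefore governed by $F(s)$, acting along the edges of the type graph.

**Step 2: Robustness.** The total effect of errors $l$ levels away is bounded by $|F(s)|^l$, whatever the graph. If $\rho<1$, these bounds are summable, and all graphs are stable at a common exponential rate.

**Step 3: An unstable hierarchy.** If $1<\rho<\infty$, we select walks whose effects have similar phases, and chain $p$ copies of them into a loop. The loop has a growing mode $t^s$ whenever $\Phi(s)^p=1$ and $\operatorname{Re}s>0$. Such an $s$ exists for every large $p$.

**Step 4: Escape.** One type in the loop draws a slight distinction between two sets of signals that are nearly equivalent under the true model. This lets us construct two histories that differ essentially only in her belief. Their difference excites the growing mode, so with probability bounded away from zero they do not both stay near the truth. A zero-one argument finishes the proof.

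### 3.4 Applications

**Symmetric games.** Suppose that $b_{ij}=b$ and $r_{ij}=r>-1$ for all $i,j$. Since $|F_{ij}(\mathrm i\omega)|$ is monotone in $\omega^2$,

$$\rho=(N-1)\max\left\{|b|,\frac{|b-r|}{1+r}\right\}.$$

Assumption 2 gives $(N-1)|b|<1$. So $\rho<1$ if and only if

$$Nr>(N-1)b-1\qquad\text{and}\qquad(N-2)r<1+(N-1)b.\tag{3}$$

For $N=2$ the second inequality is automatic. The strict reverse of the first is $r/(1-b)<-1/2$, which is MY's instability condition (21).

**The environmental problem.** Take MY's example with $N$ players and production bounded away from zero. The signal is $y=\text{const}-\theta\sum_jx_j+\zeta$, and the best response is $1-\theta$. Then $b=0$ and $r=-\theta^*/(N(1-\theta^*))$. For every $N$, the threshold is $\theta^*=1/2$. Below it, learning is robust to all small errors at all orders.

**Team production.** Let $y=\theta\sum_jx_j+\zeta$, with positive states and efforts. Player $i$'s payoff is $y-x_i^{1+1/\chi}/(1+1/\chi)$, so her effort is $\theta^\chi$. Then $b=0$, $r=\chi/N$, and

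$$\rho=\frac{(N-1)\chi}{N+\chi}.$$

The state and the belief about it both raise output, and two-player teams are always robust. But if $\chi(N-2)>N$, then $\rho>1$. Assumption 3 holds, so correct learning fails almost surely under the structures of Proposition 2. Any effort elasticity $\chi>1$ makes a large team fragile.

**Fragility without a wrong steady state.** Let $y=\theta+x_1+x_2+\zeta$, with $\theta^*=0$, $\Theta=[-5,5]$ and $X_i=[-1,1]$. Let

$$U_1=-\tfrac12(x_1-4\theta)^2,\qquad U_2=-\tfrac12(x_2-4\theta-4x_1)^2 .$$

Player 1 follows the fundamental. Player 2 follows the market: at an interior optimum, $x_2$ is four fifths of the signal she expects. Assumption 2 holds with $8x_1$ as player 1's action, and Assumption 3 holds as well. We have

$$F_{12}(s)F_{21}(s)=-\frac{16s}{(5+s)^2}.$$

This vanishes at $s=0$ and $s=\infty$, but equals $-8/5$ at $s=5\mathrm i$, where its modulus on the imaginary axis is largest. So $\rho=\sqrt{8/5}>1$.

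Suppose that all types up to order three have the true model, and consider any steady state, with mean signal $\bar y$. A type with the true model believes that $\theta=\bar y-\hat x_1-\hat x_2$. If her role is 2, her action is therefore determined by $\bar y$ alone. If her role is 1, it is determined by $\bar y$ and her conjecture about player 2. Hence both actual players have correct conjectures, and they believe exactly $\theta^*$. Nevertheless, by Proposition 3, a small error of any high order makes player 2's belief leave a neighborhood of $\theta^*$ infinitely often, almost surely.

Double misspecification is harmless in this game. Its modes solve $s=-1$ or $F_{12}F_{21}=1$, which gives $s\in\{-1,-25\}$, so the proof of Proposition 1 applies to that graph. A loop of four types also admits $F_{12}F_{21}=-1$, which gives the growing modes $s=3\pm4\mathrm i$.

## 4 Related Literature and Concluding Remarks

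The learning model, the hypothetical players, and the discovery of the discontinuity are due to MY. Murooka and Yamamoto (2025) develop the discontinuity result for interpersonal projection. The contribution here is the threshold for arbitrary hierarchies, including the robust side. The general study of misspecified learning includes Esponda and Pouzo (2016), Heidhues, Kőszegi, and Strack (2018), and Esponda, Pouzo, and Yamamoto (2021). In social learning, Bohren and Hauser (2021) establish robustness to small misspecification, while Frick, Iijima, and Ishii (2020) find fragility in a different environment. Kaji, Kandori, and Yamamoto (2026) obtain incorrect learning from a lack of identification, which Assumption 1 rules out.

Sensitivity to beliefs of arbitrarily high order recalls Rubinstein (1989) and Weinstein and Yildiz (2007a). Those results rely on multiple rationalizable actions, whereas our stage game is dominance solvable. The condition $\operatorname{spr}|F(\infty)|<1$ is a static contraction condition of the kind studied by Moulin (1984), Guesnerie (1992), and Weinstein and Yildiz (2007b). Robust learning requires the analogous condition at every frequency. Honkapohja and Mitra (2006) study stability under heterogeneous learning rules, a related question without hierarchies.

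Frequency-wise gain conditions are familiar from string stability (Swaroop and Hedrick, 1996). Matrices of moduli govern stability under arbitrary delays in Hofbauer and So (2000). Steps 2 and 3 above adapt these ideas to type graphs. Avoidance of unstable points by stochastic approximations goes back to Pemantle (1990); see Raimond and Tarrès (2023) and Qiu, Ma, Milzarek, and Zhang (2026) for recent treatments.

Several questions remain. We have not treated $\rho=1$ or $r_{ii}=-1$. Proposition 2 constructs a particular misspecification, and does not say that every bias is harmful when $\rho>1$. Finally, our types are myopic and certain about each other's models. It would be useful to know how the threshold changes when they also learn about the hierarchy.

# Appendices

## A Uniform Approximation of Beliefs and Actions

Throughout, structures are $\varepsilon$-correct with $\varepsilon$ below a small constant. In this appendix, $C$ and $O(\cdot)$ depend only on the true model. Let $\|\cdot\|$ be the supremum norm over types, and let

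$$\xi_a^t=x_a^t-x^*_{i(a)},\qquad\bar\xi^t=\frac1t\sum_{\tau<t}\xi^\tau,\qquad D^t=\frac1t\sum_{\tau<t}\|\xi^\tau\|^2,\qquad G^t=\sum_{\tau<t}g(y^\tau).$$

A random sequence $e^t$ is *negligible*, written $o(1)$, if for each $\gamma>0$ we have $\Pr(\sup_{t\ge T}|e^t|>\gamma)\to0$ as $T\to\infty$, uniformly over structures. If the increments of a martingale $M^t$ starting at zero have second moments at most $C$, then $\max_{\tau\le t}|M^\tau|/t$ is negligible. This follows from Doob's inequality at the dates $2^k$. In particular,

$$G^v-G^u\le C(v-u)+t\,o(1)\qquad\text{for all }u\le v\le t.\tag{4}$$

**Lemma 1.** *Any beliefs of the types determine a unique profile of best responses. If every marginal payoff $v_a(x)=\int\partial_{i(a)}U_a(x,\theta)\,d\mu_a^t$ changes by at most $\eta$ uniformly, this profile changes by at most $C\eta$.*

*Proof.* Let $i=i(a)$. By compactness, there is $\beta<1$ with $\sum_{j\ne i}|\partial_jv_a|\le-\beta\,\partial_iv_a$, and $-\partial_iv_a\ge1/C$. Suppose that $x_i>x_i'$ are best responses to $x_{-i}$ and $x_{-i}'$ under $v_a$ and $v_a'$. Then $v_a(x)\ge0\ge v_a'(x')\ge v_a(x')-\eta$. Integrating along the segment from $x'$ to $x$ gives $x_i-x_i'\le\beta\max_{j\ne i}|x_j-x_j'|+C\eta$. The contraction mapping theorem gives both claims. *Q.E.D.*

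**Lemma 2.** *The following hold uniformly in $a$ and $\theta$.*

*(i) $\int|\theta-m_a^t|^2d\mu_a^t\le C/t$.*

*(ii) For $u\le v$, $\ |m_a^v-m_a^u|+|x_a^v-x_a^u|\le C(G^v-G^u)/u+Cu^{-1/2}$.*

*(iii) $\frac1t\nabla\Lambda_a^t(\theta)=\frac1t\sum_{\tau<t}h(x^\tau,\hat x_a^\tau,\theta)+O(\varepsilon)+o(1)$.*

*(iv) $|m_a^t-\theta^*|\le\frac Ct\sum_{\tau<t}|x^\tau-\hat x_a^\tau|+C\varepsilon+o(1)$, and $\|\xi^t\|\le C\sup_a|m_a^t-\theta^*|+C\varepsilon+o(1)$.*

*Proof.* We may take the dates large, so that $\Lambda_a^t$ is $(\kappa t/2)$-strongly concave.

(i) Write $m=m_a^t$. Apply the divergence theorem to $(\theta-m)\exp\Lambda_a^t(\theta)$. The boundary term is nonnegative because $\Theta$ is convex, so $-\int(\theta-m)\cdot\nabla\Lambda_a^t\,d\mu_a^t\le d$. Also $-(\theta-m)\cdot\nabla\Lambda_a^t(\theta)\ge(\kappa t/2)|\theta-m|^2$.

(ii) Strong concavity and the optimality conditions give $(\kappa u/2)|m_a^v-m_a^u|\le\sup_\theta|\nabla\Lambda_a^v-\nabla\Lambda_a^u|\le C(G^v-G^u)$. The bound on actions follows from (i) and Lemma 1.

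(iii) Replacing $\ell_a$ by $\ell$ and dropping the prior costs $O(\varepsilon)+o(1)$. It remains to bound

$$\frac1t\sum_{\tau<t}\left[\nabla\ell(y^\tau,\hat x_a^\tau,\theta)-h(x^\tau,\hat x_a^\tau,\theta)\right].$$

Fix $\gamma>0$ and a finite $\gamma$-net of $X\times\Theta$. By (4), the dates below $\gamma t$ contribute at most $C\gamma+o(1)$. Split the rest into $\lceil\gamma^{-2}\rceil$ blocks of length at most $\gamma^2t+1$. By (ii) and (4), every $\hat x_a^\tau$ varies by at most $C\gamma+o(1)$ within a block. So in each block we may replace $(\hat x_a^\tau,\theta)$ by a single point of the net, at total cost $C\gamma+o(1)$. What remains is $1/t$ times a bounded number of increments of finitely many martingales, one for each point of the net. This is negligible. As $\gamma$ is arbitrary, (iii) follows.

(iv) We have $(\kappa t/2)|m_a^t-\theta^*|\le|\nabla\Lambda_a^t(\theta^*)|$. Now use (iii) and $h(x,x,\theta^*)=0$. The second bound follows from (i) and Lemma 1. *Q.E.D.*

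On bounded vectors indexed by types, define, with $i=i(a)$,

$$(B\xi)_a=\sum_{j\ne i}b_{ij}\xi_{a[j]},\qquad(R\xi)_a=\sum_jr_{ij}\xi_{a[j]},\qquad(R^*\xi)_a=\sum_jr_{ij}\xi_{a_j}.$$

Note that $\|B\|\le\beta<1$. Let

$$K=(I-B)^{-1}(R^*-R),\qquad\Gamma(s)=(1+s)(I-B)+R-R^*,$$

so that $(1+s)I-K=(I-B)^{-1}\Gamma(s)$. By (1),

$$(\Gamma(s)\xi)_a=(1+s+r_{ii})\Big[\xi_a-\sum_{j\ne i}F_{ij}(s)\xi_{a[j]}\Big]-(R^*\xi)_a.\tag{5}$$

**Lemma 3.** *$(I-B)\xi^t=(R^*-R)\bar\xi^t+O(D^t+\varepsilon)+o(1)$.*

*Proof.* By Lemma 2(iv), $\|\xi^t\|$ and all $|m_a^t-\theta^*|$ are at most $C\sqrt{D^t}+C\varepsilon+o(1)$. If this bound exceeds a small constant, the claim is trivial because actions are bounded. Otherwise all modes and actions are interior.

By Assumption 1, $h$ is $C^2$. Up to second-order terms around $(x^*,x^*,\theta^*)$,

$$h(x,x',\theta)=H\Big[\sum_jL_j(x_j-x_j')-(\theta-\theta^*)\Big].\tag{6}$$

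So Lemma 2(iii) at $\theta=m_a^t$ gives $m_a^t-\theta^*=\sum_jL_j(\bar\xi^t_{a_j}-\bar\xi^t_{a[j]})$, up to $O(D^t+\varepsilon)+o(1)$. The first-order condition for the action gives $\xi_a^t=\sum_{j\ne i}b_{ij}\xi^t_{a[j]}+c_i\cdot(m_a^t-\theta^*)$, up to the same error. Combine the two. *Q.E.D.*

**Lemma 4.** *For each $\eta>0$, $\lim_{T\to\infty}\limsup_{\varepsilon\to0}\sup\Pr(D^T>\eta^2)=0$, where the supremum is over $\varepsilon$-correct structures. For fixed $T$, the largest difference up to date $T$ between the actions of two types with the same role tends to zero in probability as $\varepsilon\to0$.*

*Proof.* Fix $T$ and $\gamma>0$. With probability at least $1-\gamma$ we have $G^T\le CT/\gamma$. On this event, compare play with the play that the same signals would induce if all types had the true model. In the latter, types with the same role act alike. By Lemma 1 and induction on $t\le T$, the log posteriors and actions in the two plays differ by at most $C_{T,\gamma}\varepsilon$. This proves the second claim.

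Lemma 2(iv) now gives $\|\xi^t\|\le C_{T,\gamma}\varepsilon+o(1)$ for $t\le T$ on this event. The negligible term does not depend on $T$, and $\xi^t$ is bounded. Averaging over $t<T$ proves the first claim. *Q.E.D.*

The next lemma is deterministic. It applies to any sequence $\xi^t$ in a Banach space, with $\bar\xi^t$ and $D^t$ defined as above.

**Lemma 5.** *Let $M\ge1$ and $\alpha\in(0,1]$. Let $K$ satisfy $\|K\|\le M$ and $\|e^{u(K-I)}\|\le Me^{-\alpha u}$ for $u\ge0$. There are $T_0$, $\eta_0>0$ and $C_1$, depending only on $(M,\alpha)$, with the following property. Suppose that $T\ge T_0$, $\eta\le\eta_0$, $D^T\le\eta^2$, and*

$$\|\xi^t-K\bar\xi^t\|\le M(D^t+\eta^t),\qquad0\le\eta^t\le\eta,$$

*for $T\le t\le T'$. Then $\|\xi^t\|\le C_1\eta$ on this range. If $T'=\infty$, then also $\limsup\|\xi^t\|\le C_1\limsup\eta^t$.*

*Proof.* Let $J=K-I$ and $|v|_*=\sup_{u\ge0}e^{\alpha u}\|e^{uJ}v\|$. Then $\|v\|\le|v|_*\le M\|v\|$. For large $t$, the operator $I+J/(t+1)$ has $*$-norm at most $1-\alpha/(2(t+1))$. We have

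$$\bar\xi^{t+1}=\bar\xi^t+\frac{\xi^t-\bar\xi^t}{t+1},\qquad D^{t+1}=D^t+\frac{\|\xi^t\|^2-D^t}{t+1}.$$

Put $V^t=|\bar\xi^t|_*+2M^2D^t$. Then $\|\xi^t\|\le M(V^t+\eta^t)$, and

$$(t+1)(V^{t+1}-V^t)\le-\tfrac\alpha2V^t+M^2\eta^t+2M^4(V^t+\eta^t)^2 .$$

While $V^t$ and $\eta^t$ are small, the right side is at most $-\frac\alpha4V^t+2M^2\eta^t$. Also $V^T\le M\eta+2M^2\eta^2$. Induction gives $V^t\le\max\{V^T,8M^2\eta/\alpha\}$, and when $T'=\infty$ it gives $\limsup V^t\le(8M^2/\alpha)\limsup\eta^t$. *Q.E.D.*

## B Escape Theorem

Let $1_{a^\circ}$ be the unit vector of type $a^\circ$.

**Proposition 5.** *Fix a finite type graph and a type $a^\circ$ with role $j$, where $c_j\ne0$. Suppose that $\Gamma(s)^{-1}1_{a^\circ}$ has a pole with $\operatorname{Re}s>0$. There is $\delta_1>0$ with the following property. For each small $\varepsilon>0$ there is an $\varepsilon$-correct structure on the graph, in which every type but $a^\circ$ has the true model, such that $\limsup_t\|\xi^t\|\ge\delta_1$ almost surely.*

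*Proof.* Constants may now depend on the graph, but not on $\varepsilon$.

**Step 1: The misspecification.** The space $C^3(X\times\Theta)$ is separable. So there is a set of signals of positive measure on which $g$ is bounded and the functions $\ell(y,\cdot)$ are within $\varepsilon^2$ of each other in $C^3$. Since $\nu$ is atomless, we can split it into sets $Y_+$ and $Y_-$ of positive measure. Choose $v\in\mathbb R^d$ with $c_j\cdot H^{-1}v=1$, and let

$$q_{a^\circ}(y|x,\theta)=\frac{q(y|x,\theta)\exp(\varepsilon1_{Y_+}(y)\,v\cdot\theta)}{1+(e^{\varepsilon v\cdot\theta}-1)\int_{Y_+}q(\cdot|x,\theta)\,d\nu}.$$

Give $a^\circ$ the prior $\mu$ and any payoff function within $O(\varepsilon)$ of $U_j$ in $C^3$. The structure is $C\varepsilon$-correct, which suffices after rescaling $\varepsilon$.

**Step 2: Regular dates.** Let $\delta_0$ be a small constant chosen below. Let $C_g$ exceed $\sup_x\int g\,q(\cdot|x,\theta^*)d\nu$. Call date $t$ *regular* if $G^t\le C_gt$ and, for all $a$,

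$$|\nabla\Lambda_a^t(\theta^*)|\le\delta_0t,\qquad|\nabla^2\Lambda_a^t(\theta^*)+tH|\le\delta_0t.$$

The conditional means of $\nabla\ell_a$ and $\nabla^2\ell_a+H$ at $(y^t,\hat x_a^t,\theta^*)$ are $O(\|\xi^t\|+\varepsilon)$. Take $\delta_1$ and $\varepsilon$ small relative to $\delta_0$. By the martingale law of large numbers, all late dates are then regular almost surely on $\{\limsup\|\xi^t\|<\delta_1\}$. It therefore suffices to show that irregular dates recur almost surely.

**Step 3: Comparing two histories.** Take two histories for which $t$ is regular, and mark the second by primes. Let

$$Z^t=(I-B)^{-1}\left(c_{i(a)}\cdot H^{-1}\nabla(\Lambda_a^t-\Lambda_a'^t)(\theta^*)\right)_a,$$

and let $V^t$ be any upper bound on $\max_a\|\nabla(\Lambda_a^t-\Lambda_a'^t)\|_{C^1}$. Thus $\|Z^t\|\le CV^t$. We claim that for any $\eta>0$, if $\delta_0$ is small, $\varepsilon\le\delta_0$ and $t\ge1/\delta_0$, then

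$$\|t(\xi^t-\xi'^t)-Z^t\|\le\eta V^t.\tag{7}$$

Write $o_0$ for terms that vanish uniformly as $\delta_0\to0$. For $u\in[0,1]$, let $\Lambda_u=u\Lambda_a^t+(1-u)\Lambda_a'^t$. Let $\mu_u$ have density proportional to $\exp\Lambda_u$, with mode $m_u$. Regularity gives $m_u=\theta^*+O(\delta_0)$ and $\nabla^2\Lambda_u(\theta)/t=-H+O(\delta_0+|\theta-\theta^*|)$.

The density of $z=\sqrt t(\theta-m_u)$, scaled to equal one at zero, is thus at most $e^{-\kappa|z|^2/4}$. It converges locally uniformly to $e^{-z\cdot Hz/2}$ as $\delta_0\to0$. By dominated convergence, $z$ has covariance $H^{-1}+o_0$ and bounded fourth moments. Taylor expansion then gives, for $\phi,\psi\in C^2(\Theta)$,

$$t\operatorname{Cov}_{\mu_u}(\phi,\psi)=\nabla\phi(\theta^*)\cdot H^{-1}\nabla\psi(\theta^*)+o_0\|\nabla\phi\|_{C^1}\|\nabla\psi\|_{C^1}.$$

Take $\phi=\partial_{i(a)}U_a(\hat x_a'^t,\cdot)$ and $\psi=\Lambda_a^t-\Lambda_a'^t$, and use the identity $\int\phi\,d(\mu_a^t-\mu_a'^t)=\int_0^1\operatorname{Cov}_{\mu_u}(\phi,\psi)\,du$. By Lemma 1, all actions are within $o_0$ of $x^*$, hence interior. Subtracting the first-order conditions of the two histories yields

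$$(I-B)(\xi^t-\xi'^t)=(I-B)Z^t/t+o_0\left(V^t/t+\|\xi^t-\xi'^t\|\right).$$

This proves (7).

**Step 4: Separation.** Continue the two histories by drawing $(y^t,y'^t)$ from a maximal coupling of $q(\cdot|x^t,\theta^*)$ and $q(\cdot|x'^t,\theta^*)$. Let $V^{t+1}=V^t+\Delta^t$, where

$$\Delta^t=\max_a\|\nabla\ell_a(y^t,\hat x_a^t,\cdot)-\nabla\ell_a(y'^t,\hat x_a'^t,\cdot)\|_{C^1}.$$

Then $\|Z^{t+1}-Z^t\|\le C\Delta^t$, and

$$\Delta^t\le Cg(y^t)\|\xi^t-\xi'^t\|+C(g(y^t)+g(y'^t))1_{y^t\ne y'^t}.$$

Assumption 1 gives $\int g^2|q(\cdot|x,\theta^*)-q(\cdot|x',\theta^*)|\,d\nu\le C|x-x'|$. So the conditional means of $\Delta^t$ and $(\Delta^t)^2$ are at most $C\|\xi^t-\xi'^t\|$. Each type's expected score is within $O(\varepsilon)$ of $h$ in $C^1$. Hence, by (6) and (7), at any date regular for both histories,

$$E_tZ^{t+1}=Z^t+\frac{KZ^t+O(\eta V^t)}t,\quad E_t\Delta^t\le\frac{C(\|Z^t\|+\eta V^t)}t,\quad E_t(\Delta^t)^2\le\frac{CV^t}t,\tag{8}$$

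provided that $\delta_0$ is small given $\eta$.

Let $Z_0=(I-B)^{-1}1_{a^\circ}$, so that $((1+s)I-K)^{-1}Z_0=\Gamma(s)^{-1}1_{a^\circ}$. Split $\mathbb R^A$ into the spectral subspaces of $K$ for eigenvalues with real part above one and at most one. By hypothesis, $Z_0$ has a nonzero component in the first. There are $\gamma>0$, $\alpha>1+\gamma$, and inner products on the two subspaces such that

$$\langle z,Kz\rangle_+\ge(\alpha+\gamma)|z|_+^2,\qquad\langle z,Kz\rangle_-\le(\alpha-\gamma)|z|_-^2 .$$

Write $|Z|_\pm$ for the norms of the two components of $Z$. Scale them so that $|Z_0|_+=4$ and $|Z_0|_-\le1$. For a small $\lambda\le1/|v|$, define

$$P^t=\left(|Z^t|_-^2+\lambda^2(V^t)^2\right)^{1/2},\qquad W^t=|Z^t|_+-P^t .$$

By Jensen's inequality and (8),

$$E_t|Z^{t+1}|_+\ge\left(1+\frac{\alpha+\gamma}t\right)|Z^t|_+-\frac{C\eta V^t}t .$$

A random Euclidean vector $w$ satisfies $E|w|\le|Ew|+E|w-Ew|^2/(2|Ew|)$. Apply this to the vector whose norm is $P^{t+1}$. Its mean has norm at least $\lambda V^t$, so (8) gives

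$$E_tP^{t+1}\le\left(1+\frac{\alpha-\gamma}t+\frac C{t^2}\right)P^t+\frac Ct\left(\lambda\|Z^t\|+\eta V^t+\frac1\lambda\right).$$

Since $\|Z^t\|\le C(|Z^t|_++P^t)$ and $\lambda V^t\le P^t$,

$$t(E_tW^{t+1}-W^t)\ge\alpha W^t+\left(\gamma-C\lambda-\frac{C\eta}\lambda-\frac Ct\right)(|Z^t|_++P^t)-\frac C\lambda .$$

Choose $\lambda$, then $\eta$, then $\delta_0$ so that the coefficient in parentheses is at least $\gamma/2$. By (8), $\operatorname{Var}_tW^{t+1}\le CV^t/t$. Hence there are constants $V_0$ and $b>0$ such that, whenever $V^t\ge V_0$,

$$E_tW^{t+1}-W^t\ge\frac{\alpha W^t}t+b\operatorname{Var}_tW^{t+1}.\tag{9}$$

We now use the inequality of Dubins and Savage (1965). For a martingale starting at zero and constants $a,b>0$, the probability that it ever reaches $a$ plus $b$ times its accumulated conditional variance is at most $1/(1+ab)$.

Suppose that $V^{T'}\ge V_0$ and $W^{T'}\ge1+1/b$ at a large date $T'$. Apply the inequality with $a=1/b$ to the martingale part of $-W$, stopped at the first date that is irregular for either history. Since $V^t$ is nondecreasing, (9) shows that with probability at least $1/2$, up to that date,

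$$W^t\ge1+\sum_{T'\le\tau<t}\frac{\alpha W^\tau}\tau,\qquad\text{and hence}\qquad W^t\ge\prod_{T'\le\tau<t}\left(1+\frac\alpha\tau\right).$$

The product grows like $t^\alpha$ with $\alpha>1$, whereas $W^t\le Ct$ at dates regular for both histories. So with probability at least $1/2$, one of the histories has an irregular date at or after $T'$.

**Step 5: Starting the separation.** Take any history up to a large date $T$. Continue it in two copies, independently for $n_0$ periods and then as in Step 4. Each copy has the correct law. With probability at least some $p_0>0$, independent of $T$ and the history, these $n_0$ signals lie in $Y_+$ for the first copy and in $Y_-$ for the second.

On this event, Lemma 2(ii) shows that the two copies' actions during these periods differ by an amount that vanishes uniformly as $T\to\infty$. So at $T'=T+n_0$, for $T$ large,

$$\nabla(\Lambda_a^{T'}-\Lambda_a'^{T'})=n_0\varepsilon\left(v1_{a=a^\circ}+O(\varepsilon)\right)\quad\text{in }C^1 .$$

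Thus $Z^{T'}=n_0\varepsilon(Z_0+O(\varepsilon))$, and we may take $V^{T'}=n_0\varepsilon(|v|+O(\varepsilon))$. For small $\varepsilon$ this gives $W^{T'}\ge n_0\varepsilon$. Choose $n_0$ so large that Step 4 applies.

With probability at least $p_0/2$, some copy then has an irregular date after $T$. So, conditional on any history up to any large $T$, an irregular date follows with probability at least $p_0/4$. By Lévy's zero-one law, for each $T_1$ the event that all dates after $T_1$ are regular has probability zero. *Q.E.D.*

## C Proofs

### C.1 Proof of Proposition 1

We first show that there are $M$ and $\alpha>0$ such that, for every type graph,

$$\|e^{u(K-I)}\|\le Me^{-\alpha u}\qquad(u\ge0).\tag{10}$$

The trace of $|F(s)|^l$ is a sum of moduli of rational functions that are bounded on $\operatorname{Re}s\ge0$. It is therefore bounded and subharmonic there, and it is at most $N\rho^l$ on the imaginary axis. By the maximum principle, the same bound holds on the half-plane. Since $\operatorname{spr}|F|=\limsup_l(\operatorname{tr}|F|^l)^{1/l}$, we get $\operatorname{spr}|F(s)|\le\rho$ for $\operatorname{Re}s\ge0$.

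Let $M_0$ bound $\|K-I\|$ over all graphs. Choose $\alpha>0$ so small that on the compact set $\Omega=\{\operatorname{Re}s\ge-\alpha,\ |s|\le M_0+1\}$, we have $\operatorname{spr}|F(s)|<1$, and $1+s$ and all $1+s+r_{ii}$ are nonzero.

Let $\Gamma_0=\Gamma+R^*$. By (5), $\Gamma_0(s)$ is an invertible diagonal operator times $I-\mathcal F(s)$, where $(\mathcal F\xi)_a=\sum_jF_{i(a)j}\xi_{a[j]}$. The norm of $\mathcal F^l$ is at most the sum of the entries of $|F|^l$. So the Neumann series converges, and $\Gamma_0(s)^{-1}$ is bounded on $\Omega$ uniformly over graphs.

Let $\mathcal E$ be the space of vectors that depend only on the role. It is preserved by $B$ and $\Gamma_0^{-1}$, and it contains the range of $R^*$. On $\mathcal E$ we have $R=R^*$, so $\Gamma=(1+s)(I-B)$ there. Hence

$$\Gamma\left[I+(1+s)^{-1}(I-B)^{-1}R^*\right]=\Gamma_0,$$

which gives a uniformly bounded right inverse of $\Gamma$. Also, $\Gamma\xi=0$ implies $\xi=\Gamma_0^{-1}R^*\xi\in\mathcal E$, and therefore $\xi=0$. So the resolvent of $K-I$ is uniformly bounded on $\Omega$. It is at most one on $|s|=M_0+1$. Cauchy's formula along the boundary of $\{\operatorname{Re}s\le-\alpha,\ |s|\le M_0+1\}$ gives (10).

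Now fix $\delta$, and let $\eta$ be small relative to $\delta$. By Lemma 4, we can choose $T$ and then $\bar\varepsilon$ so that, with probability at least $1-\delta$, we have $D^T\le\eta^2$ and the terms $\varepsilon+o(1)$ in Lemmas 2 and 3 are at most $\eta$ from $T$ on. On this event, Lemmas 3 and 5 give $\|\xi^t\|\le C\eta$ for $t\ge T$, and $\limsup\|\xi^t\|\le C\varepsilon$ almost surely. Lemma 2(iv) gives the same bounds for the modes. *Q.E.D.*

### C.2 Proof of Proposition 2

Each graph below contains *benchmark types* $e_1,\dots,e_N$ with $e_i[j]=e_j$. They believe that the true model is common knowledge, and they share one posterior. All actual players but one, called $j$, have benchmark types.

Given $a^\circ$ with role $j$ outside the benchmark types, let $\xi=\Gamma(s)^{-1}1_{a^\circ}$ and $z_a=\xi_a-\xi_{e_{i(a)}}$. Subtracting row $e_i$ of (5) from row $a$, where $i=i(a)$, gives

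$$z_a=\sum_{i'\ne i}F_{ii'}(s)z_{a[i']}+\frac{1_{a=a^\circ}}{1+s+r_{jj}},\qquad z_{e_i}=0.\tag{11}$$

**Step 1: The graph when $\rho=\infty$.** Choose $j$ with $r_{jj}<-1$, which implies $c_j\ne0$. Let player $j$ have type $a^\circ$, who assigns benchmark types to all others. Then $z_{a^\circ}=1/(1+s+r_{jj})$, which has a pole with $\operatorname{Re}s>0$.

**Step 2: The graph when $1<\rho<\infty$.** We first find an amplifying set. Pick $s_0$ with $\operatorname{Re}s_0>0$ and $\operatorname{spr}|F(s_0)|>1$. Some irreducible diagonal block of $|F(s_0)|$ has spectral radius above one. This block contains a role $j$ with $c_j\ne0$; otherwise its entries would be $|b_{ii'}|$, with row sums below one.

By the Perron-Frobenius theorem, $(|F(s_0)|^l)_{jj}>4$ for some $l$. This entry is the sum of $|F_w(s_0)|$ over walks of length $l$ from $j$ to $j$. Among these walks, consider the four subsets on which $F_w(s_0)$ has positive real, negative real, positive imaginary, or negative imaginary part. One of them, $S$, satisfies $|\Phi(s_0)|>1$.

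On the other hand, $|\Phi(\infty)|\le\beta^l<1$. By the open mapping theorem, the image of $\{\operatorname{Re}s>0\}$ under $\Phi$ is open and connected. It has points on both sides of the unit circle, so it contains an arc of that circle. Hence for every large $p$, the equation $\Phi(s)^p=1$ has a solution with $\operatorname{Re}s>0$. Fix such a $p>n+1$.

Add to the benchmark types a type $(k,u)$ for each $k\in\{0,\dots,p-1\}$ and each nonempty proper initial segment $u$ of a walk in $S$. Its role is the last entry of $u$. For any other role $i$, let $ui$ be the extended walk, and set

$$(k,u)[i]=\begin{cases}(k,ui)&\text{if }ui\text{ is a proper initial segment of a walk in }S,\\(k+1\bmod p,\ j)&\text{if }ui\in S,\\e_i&\text{otherwise.}\end{cases}$$

Let $a_j=(0,j)$ and $a^\circ=(p-1,j)$. The order of $a^\circ$ is $(p-1)l+1>n$. Iterating (11) around the loop gives

$$z_{a^\circ}=\frac1{(1+s+r_{jj})(1-\Phi(s)^p)},\tag{12}$$

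which has a pole with $\operatorname{Re}s>0$.

In both cases Proposition 5 applies. Together with Lemma 2(iv), it proves part (ii).

**Step 3: Actual players.** Let $A'$ consist of all types other than $a_j$ and the benchmark types. It is empty in Step 1. In Step 2, the pointers between distinct types of $A'$ form no cycle. Let $B'$ and $R'$ be the submatrices of $B$ and $R$ on $A'$. Then $K'=-(I-B')^{-1}R'$ is triangular in a suitable ordering, with diagonal entries $-r_{ii}<1$. So $K'$ satisfies the hypothesis of Lemma 5.

Let $T$ be large, and suppose that:

- $\mathrm{err}^t\le\delta$ for all $t\ge T$;
- $D^T\le\delta^2$;
- the terms $\varepsilon+o(1)$ are at most $\delta$ from $T$ on.

The benchmark posterior belongs to an actual player. So Lemma 1, applied to the benchmark types, gives $|\xi_a^t|\le C\delta$ for all $a\notin A'$ and $t\ge T$. The rows of Lemma 3 for $A'$ then read

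$$\xi^t_{A'}=K'\bar\xi^t_{A'}+O(D^t_{A'}+\delta),$$

where $D^t_{A'}$ is computed from $\xi_{A'}$. Lemma 5 gives $\|\xi^t\|\le C\delta$ for all $t\ge T$. If $C\delta<\delta_1$, this has probability zero by Proposition 5.

Thus the probability of the first condition is at most the probability that one of the other two fails. By Lemma 4, the latter vanishes as $\varepsilon\to0$ and then $T\to\infty$. The probability of the first condition is nondecreasing in $T$, so part (i) holds for every $T$. *Q.E.D.*

### C.3 Proof of Proposition 3

Let $m_e^t$ be the benchmark mode. Work on the event $\limsup|m_e^t-\theta^*|\le\delta$, with $\varepsilon\le\delta$. Call a sequence *small* if the limit superior of its modulus is almost surely bounded there by a deterministic function of $\delta$ that vanishes as $\delta\to0$. We show that every $\xi_a^t$ is small. Proposition 5 then implies that the event is null for small $\delta$.

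For benchmark types, $\limsup|\xi_a^t|\le C\delta$ by Lemma 1.

Next consider $a_j$. Let $\psi(x_j)=h((x_j,x^*_{-j}),x^*,\theta^*)$. Lemma 2(iii), at the interior point $m_e^t$, gives $\frac1t\sum_{\tau<t}\psi(x_{a_j}^\tau)=O(\delta)+o(1)$. So the average of $\psi(x_{a_j}^\tau)$ over $t\le\tau<(1+\sqrt\delta)t$ is $O(\sqrt\delta)+o(1)$. By Lemma 2(ii), $x_{a_j}^\tau$ varies by $O(\sqrt\delta)+o(1)$ over these dates. Hence $\psi(x_{a_j}^t)$ is small. By Assumption 3(a) and compactness, so is $\xi^t_{a_j}$.

We treat $A'$ by induction along its acyclic ordering. Take $a\in A'$ with role $i$, and suppose that $\xi^t_{a[i']}$ is small for every $i'\ne i$. Fix $\eta>0$, and suppose that $\bar m=\limsup m_a^t>\theta^*+\eta$. Choose a rational $\theta_1\in(\theta^*+\eta,\bar m)$ within $\delta$ of $\bar m$, and let $\phi^t=\nabla\Lambda_a^t(\theta_1)$.

At any late date with $\phi^t>0$, we have $\theta_1<m_a^t\le\theta_1+2\delta$. So the conditional mean of $\phi^{t+1}-\phi^t$ differs from $f_i(\theta_1)$ by a small amount. By Assumption 3(b), $f_i$ is negative and bounded away from zero on $\{\theta\ge\theta^*+\eta\}$. Thus, for $\delta$ small given $\eta$, the drift of $\phi^t$ is eventually negative whenever $\phi^t>0$.

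The drift is always bounded, and the martingale part is $o(t)$ almost surely, simultaneously for all rational $\theta_1$. Summing increments since the last date with $\phi\le0$, or since a fixed late date if that is more recent, gives $\limsup\phi^t/t\le0$. Strong concavity then gives $\bar m\le\theta_1$, a contradiction.

The lower bound is symmetric. So $m_a^t-\theta^*$ is small, and hence so is $\xi_a^t$. *Q.E.D.*

### C.4 Proof of Proposition 4

**Step 1: The graph.** Since $\Phi$ is rational and $|\Phi(\infty)|<1$, we have $|\Phi(\mathrm i\omega)|=1$ for only finitely many $\omega$. By hypothesis, $\Phi(\mathrm i\omega)^p\ne1$ for all $\omega$ when $p$ is a large prime. Fix such a $p$, independently of $n$. Let $A_0$ be the resulting graph from Appendix C.2, with operator $K_0$.

If $\Gamma(\mathrm i\omega)\xi=0$ on $A_0$, the homogeneous version of (11) gives $z=0$. Then $\xi$ depends only on the role, so $\xi=0$. Thus $K_0-I$ has no eigenvalue on the imaginary axis. Below, $C$ may depend on $A_0$, and $C_n$ may also depend on $n$.

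Extend $A_0$ by types $(k,u)$ for $-np\le k<0$. They follow the same pointer rule without reduction modulo $p$, so that block $-1$ leads to $(0,j)$. Give player $j$ the type $(-np,j)$. Now $a^\circ$ has order above $n$, and (12) still holds. Proposition 5 supplies structures and a constant $\delta_1$, which may depend on $n$.

Let $\pi(k,u)=(k\bmod p,u)$, and let $\pi$ fix the benchmark types. Then $\pi(a[i])=\pi(a)[i]$. Put $w_a^t=x_a^t-x^t_{\pi(a)}$, which vanishes on $A_0$.

Choose constants in this order: a small $\delta_2$, a much smaller $\delta$, both independent of $n$, and a still smaller $\eta$ depending on $n$. By Lemma 4 and the last paragraph of Appendix C.2, it suffices to show that the following event is null for large $T$:

- $\mathrm{err}^t\le\delta$ for all $t\ge T$;
- $D^T\le\delta^2$, and $\|w^t\|\le\eta$ for $t<T$;
- the terms $\varepsilon+o(1)$ are at most $\eta$ from $T$ on.

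**Step 2: Added types track the loop.** Work on this event. Let $T'$ be the first $t\ge T$ with $\|\xi^t\|>\delta_2$. By Lemma 2(iv), for $T\le t\le T'$ all actions and modes are within $C\delta_2$ of the truth. Let $W_a=\sup_{t\le T'}|w_a^t|$.

Subtract the first-order conditions for the modes of $a$ and $\pi(a)$, using Lemma 2(iii), and do the same for their actions. The averaged derivatives of $h$, and the derivatives of marginal payoffs, are within $O(\delta_2)$ of their values at the truth. With $i=i(a)$, we obtain

$$w_a^t=-r_{ii}\bar w_a^t+O\Big(\delta_2W_a+\sum_{i'\ne i}W_{a[i']}+\eta\Big)\qquad(T\le t\le T').$$

The time average satisfies $\bar w_a^{t+1}=\bar w_a^t+(w_a^t-\bar w_a^t)/(t+1)$. Since $1+r_{ii}>0$, it follows that $W_a$ is at most a constant times the expression inside $O(\cdot)$. For small $\delta_2$, this gives $W_a\le C(\sum_{i'\ne i}W_{a[i']}+\eta)$. The added types form no cycle, so induction gives $\max_aW_a\le C_n\eta\le\delta$.

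In particular, $|\xi^t_{(0,j)}|\le2\delta$ for $T\le t\le T'$. The argument in Step 3 of Appendix C.2 now applies to $A_0$ on this range. It gives $|\xi_a^t|\le C\delta$ on $A_0$, and hence for all types. Since $C\delta<\delta_2$, we conclude that $T'=\infty$.

**Step 3: Conclusion.** By Lemma 3, the coordinates in $A_0$ satisfy $\xi^t=K_0\bar\xi^t+e^t$ for $t\ge T$, where $\|e^t\|\le CD^t+C_n\eta$. So

$$\bar\xi^{t+1}=\bar\xi^t+\frac{(K_0-I)\bar\xi^t+e^t}{t+1}.$$

In adapted norms, this recursion contracts the stable component of $\bar\xi^t$ and expands the unstable one. The stable component therefore has limit superior at most $C\limsup\|e^t\|$. The same holds for the unstable component, which would otherwise diverge although actions are bounded.

Hence $\sigma=\limsup\|\xi^t\|$ satisfies $\sigma\le C\sigma^2+C_n\eta$. Since $\sigma\le C\delta$, we get $\sigma\le2C_n\eta<\delta_1$. By Proposition 5, the event is null. *Q.E.D.*

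### C.5 Proof of Remark 1

Only the case $\rho>1$ needs an argument. Unfold a structure from Proposition 2 into a tree. By uniqueness in Lemma 1, play is unchanged. Now give the true model to all types of order above $M$.

Fix a signal history. By induction on $t$, each type's belief and action converge to the original ones as $M\to\infty$. Indeed, any pointwise limit of the action profiles satisfies the original best-response conditions, which have a unique solution. So the density of any finite sequence of signals converges as well.

Apply Fatou's lemma to the event that $\mathrm{err}^t>\delta$ for some $t\in[T,T']$, and let $T'\to\infty$. This gives

$$\limsup_{M\to\infty}{\Pr}_M(\mathrm{err}^t\le\delta\text{ for all }t\ge T)\le\Pr(\mathrm{err}^t\le\delta\text{ for all }t\ge T).$$

The right side tends to zero with $\varepsilon$, by Proposition 2(i). *Q.E.D.*
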